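\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prob}[lemma]{Problem}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dom}{dom}
\numberwithin{equation}{section}

\begin{document}
\title[The sharp constant in relative entropy decay]{The sharp constant in relative entropy decay from complete positivity mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $t_{cb}$ be the complete positivity mixing time, at precision $0.1$, of a GNS-symmetric quantum Markov semigroup on a $\sigma$-finite von Neumann algebra. We show that its complete modified logarithmic Sobolev constant is at least $2/t_{cb}$. This is four times the bound of Gao, Junge, LaRacuente and Li, and the constant $2$ is optimal. For unital quantum channels with mixing time at most an even integer $k$, we find the optimal entropy contraction coefficient $1-1/k$. We also show, again under GNS symmetry, that mixing in diamond norm suffices for complete exponential decay of relative entropy, at the price of an absolute prefactor.
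\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Logarithmic Sobolev inequalities, introduced by Gross \cite{Gross}, control how fast a Markov semigroup approaches equilibrium. In the other direction, Diaconis and Saloff-Coste \cite{DSC} derived them from mixing. For a finite reversible Markov chain they proved
\begin{equation}\label{eq:DSC}
\al_1\ge\al_2\ge \frac{2}{t_b(e^{-2})},
\end{equation}
where $\al_2$ is the log-Sobolev constant, $\al_1$ is the modified log-Sobolev (MLSI) constant, both normalized as in \cite{GJLL}, and $t_b$ is the $L_\infty$-mixing time.

For quantum systems, the quantity that tensorizes is the {\bf complete} MLSI (CMLSI) constant $\al_c$ of \cite{GJL}, which allows entanglement with an arbitrary environment. The proof of \eqref{eq:DSC} gives no information on $\al_c$, because hypercontractivity and the Rothaus lemma fail for matrix-valued functions \cite[Proposition 1.5]{GJLL}. Gao, Junge, LaRacuente and Li \cite{GJLL} found an entropic argument which bounds $\al_c$ by an inverse mixing time, with the constant $\frac12$ in place of $2$. In this paper we show that the classical constant $2$ holds for $\al_c$, at the precision $0.1$ used in \cite{GJLL}, and that it cannot be improved.

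\subsection{Sharp CMLSI via complete positivity}
Let $\M$ be a von Neumann algebra with a normal faithful tracial state $\tau$. A quantum Markov semigroup (QMS) $T_t=e^{-tL}$ is a weak$^*$-continuous semigroup of normal unital completely positive maps on $\M$. It is \emph{symmetric} if $\tau(T_t(x)y)=\tau(xT_t(y))$. Let $E$ be the trace preserving conditional expectation onto its fixed point algebra, and let $D$ denote relative entropy. Then $\al_1$ is the largest $\al$ such that
\[
D(T_t\rho\|E\rho)\le e^{-2\al t}D(\rho\|E\rho)
\]
for all states $\rho$ and all $t\ge0$. The constant $\al_c$ is the largest $\al$ that works for $T_t\ten\id_\Q$ for every tracial von Neumann algebra $\Q$. We write $\Phi\le_{cp}\Psi$ when $\Psi-\Phi$ is completely positive. The {\bf CB return time} is
\[
t_{cb}(\eps)=\inf\{t>0\mid (1-\eps)E\le_{cp}T_t\le_{cp}(1+\eps)E\}.
\]
The main theorem of \cite{GJLL} states that $\al_c\ge 1/(2t_{cb}(0.1))$. Its sharp form is the following.

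\begin{theorem}\label{thm:main}
Every symmetric QMS on $(\M,\tau)$ satisfies
\[
\al_1\ge\al_c\ge\frac{2}{t_{cb}(0.1)}.
\]
The constant $2$ is optimal: for every $c>2$ and $0<\eps<1$ there is a finite reversible Markov chain with $\al_1<c/t_{cb}(\eps)$.
\end{theorem}

For an ergodic classical semigroup one has $t_{cb}=t_b$. So Theorem \ref{thm:main} extends the bound \eqref{eq:DSC} on $\al_1$ to matrix-valued functions, with $e^{-2}\approx0.135$ replaced by $0.1$. In discrete time, \cite[Theorem 2.5]{GJLL} gives the contraction coefficient $1-1/(2k_{cb})$, which we improve as follows.

\begin{theorem}\label{thm:channel}
Let $\Phi$ be a normal, unital, trace preserving, completely positive map on $(\M,\tau)$, with trace adjoint $\Phi^*$. Let $E$ be the trace preserving conditional expectation onto its multiplicative domain, and put
\[
k_{cb}=\inf\{k\ge1\mid 0.9E\le_{cp}(\Phi^*\Phi)^k\le_{cp}1.1E\}.
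\]
If $k\ge k_{cb}$ is an even integer, then for every state $\rho$,
\begin{equation}\label{eq:channel}
D(\Phi\rho\|\Phi E\rho)\le\Big(1-\frac1k\Big)D(\rho\|E\rho).
\end{equation}
This remains true for $\Phi\ten\id_\Q$ with $\Q$ tracial. For each even $k$, the coefficient $1-1/k$ is optimal among maps with $k_{cb}\le k$.
\end{theorem}

Let us explain where the gain comes from. Let $I(\rho)=\tau(L(\rho)\ln\rho)$ be the entropy production, and let $t>t_{cb}(0.1)$. In continuous time, the argument of \cite{GJLL} amounts to
\[
\tfrac12D(\rho\|E\rho)\ \le\ D(\rho\|T_t\rho)\ \le\ \tfrac t2\,I(\rho).
\]
We keep their idea of letting the semigroup act on the second argument of $D$. With $\om=\frac45\rho+\frac15E\rho$, we prove
\begin{equation}\label{eq:scheme}
\tfrac12D(\rho\|E\rho)\ \le\ D(\rho\|T_{t/2}\om)-D(\rho\|\om)\ \le\ \tfrac t8\,I(\rho).
\end{equation}
The upper bound is a sharp entropy difference lemma. It is a noncommutative form of a classical estimate for the Donsker--Varadhan functional \cite{DV}. The lower bound is the main new point, and takes over the role of the Rothaus lemma. It holds at \emph{half} the return time, where no order bound on the semigroup is assumed. We prove it with Frenkel's integral formula for relative entropy \cite{Frenkel}.

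\subsection{GNS-symmetric quantum Markov semigroups}
Now let $\M$ be any von Neumann algebra with a normal faithful state $\phi$. A map $\Phi$ is \emph{GNS-$\phi$-symmetric} if $\phi(\Phi(x)y)=\phi(x\Phi(y))$. Its action on states is written $\Phi_*$. Here $E$ is the $\phi$-preserving conditional expectation onto the fixed point algebra, and $\al_c$ is defined using all $\si$-finite $\Q$.

\begin{theorem}\label{thm:GNS}
Let $T_t$ be a GNS-$\phi$-symmetric QMS and $t_{cb}=t_{cb}(0.1)$. For every normal state $\rho$ and every $t>0$,
\[
D(T_{t*}\rho\|E_*\rho)\le e^{-4t/t_{cb}}D(\rho\|E_*\rho).
\]
This remains true for $T_t\ten\id_\Q$ with $\Q$ $\si$-finite. That is, $\al_c\ge2/t_{cb}$.
\end{theorem}

Let $\lambda$ be the spectral gap, and let $C_{cb}(E)=\inf\{C\mid\id\le_{cp}CE\}$ be the complete Pimsner--Popa index.

\begin{cor}\label{cor:index}
A GNS-symmetric QMS with $C_{cb}(E)<\infty$ satisfies
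\[
\al_c\ge\frac{2\lambda}{\ln(10\,C_{cb}(E))},
\]
and the factor $2$ cannot be increased.
\end{cor}

The first bound of this type \cite{GR} was of order $\lambda/C_{cb}(E)$, and \cite[Corollary 1.7]{GJLL} gives a quarter of ours. Later work has mainly weakened the hypotheses, with $\lambda$ read as the GNS gap. In finite dimensions, Gao and Guo \cite{GG} obtained $\frac{1-\ln2}{4}\lambda/(1+\ln C_{cb}(E))$ without detailed balance. Gao and Wang \cite{GW} treated finite dimensional KMS-symmetric semigroups under conditional hyperboundedness, with a prefactor $\frac1{12}$. For trace preserving semigroups whose fixed point algebra is a finite index subfactor, Liu, Wan and Wu \cite{LWW2} reached $\lambda/(\ln C_{cb}(E)+2.382)$. These results cover semigroups that ours do not. In the symmetric case, Corollary \ref{cor:index} more than doubles the last bound.

\subsection{Mixing in diamond norm}
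The same tools allow a weaker mixing hypothesis, if one accepts a prefactor. The norm $\|T_t-E\|_{cb}$, taken from $\M$ to $\M$, is the diamond distance between $T_{t*}$ and $E_*$. Put
\[
t_\diamond=\inf\{t>0\mid\|T_t-E\|_{cb}\le0.1\}.
\]
Then $t_\diamond\le t_{cb}(0.1)$. For $L=\id-E$ with infinite index, $t_\diamond$ is finite and $t_{cb}$ is not.

\begin{theorem}\label{thm:diamond}
Let $T_t$ be a GNS-$\phi$-symmetric QMS. For every normal state $\rho$ and every $t\ge0$,
\[
D(T_{t*}\rho\|E_*\rho)\le4\|T_t-E\|_{cb}\,D(\rho\|E_*\rho).
\]
This remains true for $T_t\ten\id_\Q$ with $\Q$ $\si$-finite. In particular, for an integer $n\ge1$ and $t>nt_\diamond$, the contraction coefficient is at most $4\cdot10^{-n}$.
\end{theorem}

For an ergodic semigroup on a matrix algebra, without an environment, this follows from the bound of entropy contraction by trace distance contraction in \cite{HT}. The point here is to allow an arbitrary fixed point algebra and an arbitrary environment. Some prefactor is necessary, since $\al_1t_\diamond$ can be arbitrarily small (Example \ref{ex:three}).

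\subsection{Outline of the paper}
Section \ref{sec:maps} treats a single map on a tracial algebra. It contains the lower bound in \eqref{eq:scheme} and the proof of \eqref{eq:channel}. Section \ref{sec:semigroup} contains the upper bound in \eqref{eq:scheme} and the inequality of Theorem \ref{thm:main}. Section \ref{sec:GNS} passes to GNS symmetry by Haagerup reduction. The optimality claims are proved in Section \ref{sec:examples}, and Section \ref{sec:final} records what remains open.

\medskip
\noindent{\bf Notations.} We write $\M_{++}$ for the positive invertible elements of $\M$, and $y_\pm$ for the positive and negative parts of $y=y^*$. A \emph{Markov map} is normal, unital and completely positive. For maps, $\Phi\le\Psi$ means that $\Psi-\Phi$ preserves positivity. Results of \cite{GJLL} are numbered as in its arXiv version.

\section{Entropy Contraction of Markov Maps}\label{sec:maps}

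\subsection{States, channels and entropies}
In Sections \ref{sec:maps} and \ref{sec:semigroup}, $(\M,\tau)$ is tracial and $E$ is the trace preserving conditional expectation onto some subalgebra $\N$. If a symmetric Markov map $\Psi$ satisfies $\Psi E=E$, then $E\Psi=E$ and $\Psi$ is an $\N$-bimodule map.

We identify states with densities, and use $D(\rho\|\si)=\tau(\rho\ln\rho-\rho\ln\si)$ for any positive $\rho,\si$ of equal trace. With $H(\rho)=\tau(\rho\ln\rho)$, we have $D(\rho\|E\rho)=H(\rho)-H(E\rho)$ whenever $E\rho\in\M_{++}$. Relative entropy is jointly lower semicontinuous on $L_1$. So the following standard lemma reduces all our contraction estimates to $\rho\in\M_{++}$.

\begin{lemma}\label{lem:approx}
Every state $\rho$ is an $L_1$-limit of elements $\rho_j\in\M_{++}$ with
\[
\limsup_jD(\rho_j\|E\rho_j)\le D(\rho\|E\rho).
\]
\end{lemma}
\begin{proof}
First replace $\rho$ by $e\rho e$, where $e=1_{[0,n]}(E\rho)\in\N$. Then add $\delta1$. Neither step increases $D(\rho\|E\rho)$, by data processing and joint convexity respectively. So we may assume $\rho\ge\delta1$ and $E\rho\in\M_{++}$. Now $\rho_j=\min(\rho,j)$ satisfies $H(\rho_j)\to H(\rho)$ and $H(E\rho_j)\to H(E\rho)$.
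\end{proof}

Fix $\si\in\M_{++}$. For self-adjoint $y\in\M$ and $s\ge0$ we write
\[
y_s=(\si+s)^{-1/2}y(\si+s)^{-1/2}.
\]
The Bogoliubov--Kubo--Mori metric at $\si$ is
\[
\gamma_\si(y,z)=\int_0^\infty\tau(y_sz_s)\,ds,\qquad\gamma_\si(y)=\gamma_\si(y,y).
\]
If $\si\in\N$, every $\N$-bimodule map commutes with $y\mapsto y_s$.

\subsection{Hockey-stick functions}
For self-adjoint $y\in\M$ define
\[
N_y(u)=\begin{cases}\tau\big((y-u\si)_+\big),&u>0,\\ \tau\big((y-u\si)_-\big),&u<0.\end{cases}
\]
Let $J=[a,b]$ contain $0$ and satisfy $a\si\le y\le b\si$. Then $N_y$ vanishes outside $J$, and $J$ contains the spectrum of each $y_s$. The function $u\mapsto\tau((y-u\si)_+)$ is convex, vanishes for $u\ge b$, and equals $\tau(y)-u\tau(\si)$ for $u\le a$. Its second derivative is thus a finite positive measure $\mu_y$ on $J$, and
\[
\tau\big((y-u\si)_\pm\big)=\int(v-u)_\pm\,d\mu_y(v).
\]
If $F(0)=F'(0)=0$ and $F'$ is Lipschitz on $J$, Taylor's formula gives
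\begin{equation}\label{eq:mu}
\int F\,d\mu_y=\int F''(u)N_y(u)\,du.
\end{equation}

For matrices, the next lemma is known. Formula \eqref{eq:shift} is a version of the common-shift representation of Yoeli and Gour \cite{YG}. The formulas \eqref{eq:frenkel} are due to Frenkel \cite{Frenkel} and to Hirche and Tomamichel \cite{HT}. See \cite{LHC} for the measure $\mu_y$, and \cite{CFLS,HMT} for general von Neumann algebras. We include the short proof in our setting.

\begin{lemma}\label{lem:shift}
Let $\varphi\in C^1(J)$ with $\varphi(0)=0$ and $\varphi'(u)/u$ bounded. Then
\begin{equation}\label{eq:shift}
\int_0^\infty\tau(\varphi(y_s))\,ds=\int\frac{\varphi'(u)}{u}N_y(u)\,du.
\end{equation}
In particular, for self-adjoint $y$ and for $\rho\in\M_{++}$ with $\tau(\rho)=\tau(\si)$,
\begin{equation}\label{eq:frenkel}
\gamma_\si(y)=2\int N_y(u)\,du,\qquad D(\rho\|\si)=\int_{-1}^\infty\frac{N_{\rho-\si}(u)}{1+u}\,du.
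\end{equation}
\end{lemma}
\begin{proof}
Let $B=c^*Ac$ with $A$ self-adjoint and $c\in\M$ invertible. Put $p=1_{(0,\infty)}(B)$ and $q=1_{(0,\infty)}(A)$. If $\xi=p\xi\ne0$, then $\langle c\xi,Ac\xi\rangle>0$, so $qc\xi\ne0$. Hence $qcp$ has right support $p$ and left support at most $q$. This gives $\tau(p)\le\tau(q)$, and by symmetry $\tau(p)=\tau(q)$.

Apply this to $A=y-u\si-us$ and $B=y_s-u$. For $u>0$ we get
\[
\int_0^\infty\tau\big(1_{(u,\infty)}(y_s)\big)\,ds=\int_0^\infty\tau\big(1_{(us,\infty)}(y-u\si)\big)\,ds=\frac{N_y(u)}u.
\]
Likewise $\int_0^\infty\tau(1_{(-\infty,u)}(y_s))\,ds=-N_y(u)/u$ for $u<0$. Now \eqref{eq:shift} follows from Fubini's theorem and
\[
\varphi(r)=\int_0^\infty\varphi'(u)1_{r>u}\,du-\int_{-\infty}^0\varphi'(u)1_{r<u}\,du.
\]
The choice $\varphi(u)=u^2$ gives the first formula in \eqref{eq:frenkel}. For $x=\rho-\si$, Taylor's formula for $H$ yields
\begin{align*}
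D(\rho\|\si)&=\int_0^1(1-r)\gamma_{\si+rx}(x)\,dr
=\int_0^\infty\!\!\int_0^1(1-r)\,\tau\big(x_s^2(1+rx_s)^{-2}\big)\,dr\,ds\\
&=\int_0^\infty\tau\big(x_s-\ln(1+x_s)\big)\,ds.
\end{align*}
So the second formula is the case $\varphi(u)=u-\ln(1+u)$.
\end{proof}

Throughout the section, $f=1+u$. Let $G$ be the continuous function on $[-1,\infty)$ determined by $G(0)=G'(0)=0$ and
\begin{equation}\label{eq:G}
G''(u)=\frac{m(f)}f,\qquad m(f)=\frac1{\sqrt{1+3f}}-\frac2{(1+4f)^2}.
\end{equation}

\begin{lemma}[Three-state lemma]\label{lem:three}
Let $\rho,\si,\eta\in\M_{++}$ have equal trace. Put $x=\rho-\si$ and $\om=\si+\frac45x$. Then
\[
2D(\rho\|\eta)-2D(\rho\|\om)-D(\rho\|\si)\ge\int G\,d\mu_x-3\gamma_\si(\eta-\si).
\]
\end{lemma}
\begin{proof}
Write $e_f(\rho\|\si)=\tau((\rho-f\si)_\pm)$, with the sign of $f-1$. Then \eqref{eq:frenkel} reads
\[
D(\rho\|\si)=\int_0^\infty e_f(\rho\|\si)\frac{df}f,\qquad\gamma_\si(\rho-\si)=2\int_0^\infty e_f(\rho\|\si)\,df.
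\]
For $a>0$ put $b=(a+2)/3$ and $f=ab$. These three numbers lie on the same side of $1$, and $\rho-f\si=(\rho-a\eta)+a(\eta-b\si)$. Since $y\mapsto\tau(y_\pm)$ is subadditive,
\[
e_f(\rho\|\si)\le e_a(\rho\|\eta)+a\,e_b(\eta\|\si).
\]
We have $a=\sqrt{1+3f}-1$, and therefore
\[
\frac{2\,da}a=\Big(1+\frac1{\sqrt{1+3f}}\Big)\frac{df}f=\frac{6\,db}{a}.
\]
Integrating the last inequality against this measure gives
\begin{equation}\label{eq:three1}
D(\rho\|\si)+\int_0^\infty\frac{e_f(\rho\|\si)}{f\sqrt{1+3f}}\,df\le2D(\rho\|\eta)+3\gamma_\si(\eta-\si).
\end{equation}
Next, $e_r(\rho\|\om)=0$ for $r\ge\frac54$. For $r=5f/(1+4f)$ we have $\rho-r\om=(\rho-f\si)/(1+4f)$ and $dr/r=df/(f(1+4f))$. Hence
\begin{equation}\label{eq:three2}
D(\rho\|\om)=\int_0^\infty\frac{e_f(\rho\|\si)}{f(1+4f)^2}\,df.
\end{equation}
Subtract twice \eqref{eq:three2} from \eqref{eq:three1} and use \eqref{eq:mu}.
\end{proof}

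\subsection{Quadratic estimates from order bounds}
We next bound the error term in Lemma \ref{lem:three} by integrals against the same measure $\mu_x$. The integrands must grow at most linearly, as $G$ does.

The map $v\mapsto v+\frac25v^2$ is an increasing bijection from $[-1,1]$ onto $[-\frac35,\frac75]$. Let $v(u)$ be its inverse, extended by $-1$ on the left and by $1$ on the right. Put $K(u)=2\int_0^uv(r)\,dr$. Explicitly,
\begin{equation}\label{eq:K}
\begin{aligned}
K(u)&=-2u-\tfrac{11}{15}&&\text{for }u\le-\tfrac35,\\
K''(u)&=2\big(1+\tfrac85u\big)^{-1/2}&&\text{for }-\tfrac35<u<\tfrac75,\\
K(u)&=2u-\tfrac{19}{15}&&\text{for }u\ge\tfrac75.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:order}
Let $S$ be an $\N$-bimodule map with $SE=0$ and $-E\le S\le E$. Assume that $S$ is positive semidefinite on $L_2(\M)$. For $\rho\in\M_{++}$ put $\si=E\rho$, $x=\rho-\si$ and $\psi=\gamma_\si(x,Sx)$. Then
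\[
\text{\rm i)}\quad\psi\le2\int u_-^2\,d\mu_x(u),\qquad\qquad\text{\rm ii)}\quad\psi\le\int K\,d\mu_x.
\]
\end{lemma}
\begin{proof}
Let $y$ be self-adjoint. Then $-E|y|\le Sy\le E|y|$, so
\begin{equation}\label{eq:S}
\tau(ySy)\le\big\|E|y|\big\|_2^2\le\|y\|_2^2.
\end{equation}
Since $ES=SE=0$, we also have $\tau(ySy)\le\|y-Ey\|_2^2$.

i) Take $y=x_s$. Since $Ey=0$, we have $Ey_+=Ey_-$. As $S$ is positive semidefinite,
\begin{align*}
\tau(ySy)&\le2\tau(y_+Sy_+)+2\tau(y_-Sy_-)\\
&\le2\|Ey_+\|_2^2+2\|y_--Ey_-\|_2^2=2\|y_-\|_2^2.
\end{align*}
Integrate in $s$. By \eqref{eq:shift} and \eqref{eq:mu},
\[
\int_0^\infty\|(x_s)_-\|_2^2\,ds=2\int_{u<0}N_x(u)\,du=\int u_-^2\,d\mu_x(u).
\]

ii) Put $z=Sx=S\rho$. Then $Ez=0$ and $-\si\le z\le\si$. In particular $N_z(v)=0$ for $|v|\ge1$. We first show that
\begin{equation}\label{eq:z}
\int_{-1}^1\big(1+\tfrac45v\big)N_z(v)\,dv\le\frac\psi2.
\end{equation}
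Fix $s$, and put $\nu=1+\frac8{15}z_s$, $y=\nu z_s$ and $n=E|y|$. The element $\nu$ is positive, commutes with $z_s$, and satisfies $E\nu=1$. By Cauchy--Schwarz,
\[
\|n\|_2^2=\tau(n\nu|z_s|)\le\tau(n^2\nu)^{1/2}\tau(\nu z_s^2)^{1/2}=\|n\|_2\,\tau(yz_s)^{1/2}.
\]
So \eqref{eq:S} gives $\tau(ySy)\le\tau(yz_s)$. On the other hand,
\[
2\tau(yz_s)=2\tau(ySx_s)\le\tau(ySy)+\tau(x_sSx_s).
\]
Together these give $\tau(z_s^2+\frac8{15}z_s^3)\le\tau(x_sSx_s)$. Integrating in $s$ and using \eqref{eq:shift} proves \eqref{eq:z}.

Since $u$ and $v(u)$ have the same sign,
\[
N_{x+z}(u+v(u))\le N_x(u)+N_z(v(u)).
\]
Integrate this over $\mathbb R$ against $(1+v'(u))\,du$. By polarization and \eqref{eq:frenkel}, we obtain
\[
\psi=\int N_{x+z}-\int N_x-\int N_z\le\int N_x(u)v'(u)\,du+\int N_z(v(u))\,du.
\]
The first term on the right equals $\frac12\int K\,d\mu_x$ by \eqref{eq:mu}. The second equals the left side of \eqref{eq:z}, so it is at most $\psi/2$.
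\end{proof}

The comparison of the last two lemmas rests on an inequality in one real variable.

\begin{lemma}\label{lem:scalar}
For all $u\ge-1$,
\[
F(u):=G(u)-0.176\,K(u)-0.032\,u_-^2\ge0.
\]
\end{lemma}
\begin{proof}
Put $a=\sqrt{1+3f}-1$ and $h=\ln\frac{3a}{a+2}-2\ln\frac{5f}{1+4f}$. Differentiation shows that
\[
G=fh-\tfrac23(a-1)+\tfrac25u,\qquad G'=h-\frac2{1+4f}+\frac25.
\]
At $u=\frac53$ we have $a=2$ and $h=\ln\frac{147}{128}=0.13840\ldots$. At $u=-\frac35$ we have $a=0.48323\ldots$ and $h=-0.01346\ldots$. Also $G(-1)=\frac4{15}$. With \eqref{eq:K} this gives
\[
\begin{array}{c|ccc}
u&-1&-3/5&5/3\\\hline
F(u)&0.0117\ldots&0.0054\ldots&0.0053\ldots\\
F'(u)&&0.0077\ldots&0.0149\ldots
\end{array}
\]
Moreover, $F$ is $C^1$ on $(-1,\infty)$ and $F(0)=F'(0)=0$.

We need two properties of the function $m$ in \eqref{eq:G}. Note that $m(1)=0.42$ and
\begin{align*}
m'&=-\tfrac32(1+3f)^{-3/2}+16(1+4f)^{-3},\\
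m''&=\tfrac{27}4(1+3f)^{-5/2}-192(1+4f)^{-4}.
\end{align*}
For $f\ge1$ we have $(1+4f)^3(1+3f)^{-3/2}\ge\frac{125}8>\frac{32}3$. So $m$ decreases to $0$ on $[1,\infty)$. For $f\le1$ we have $(1+4f)^4(1+3f)^{-5/2}\le\frac{625}{32}<\frac{256}9$. So $m$ is concave on $[0,1]$. Below we write $y=1+\frac85u=(8f-3)/5$.

\emph{Case $u\ge\frac75$.} Here $F''=m/f>0$, so $F$ lies above its tangent at $\frac53$. That tangent has positive slope, and at $\frac75$ it exceeds $0.005-\frac4{15}\cdot0.015>0$.

\emph{Case $0\le u\le\frac75$.} Here $\sqrt y\,F''=m(f)\sqrt y/f-0.352$. This expression is positive at $f=1$. It is decreasing, because $m$ and $\sqrt y/f$ are positive and decreasing. So $F$ is convex up to some point and concave afterwards. Since $F(0)=F'(0)=0$ and $F(\frac75)>0$, we get $F\ge0$.

\emph{Case $-\frac35\le u\le0$.} Here
\[
fF''=m(f)-0.064f-0.352f/\sqrt y.
\]
The function $f/\sqrt y=(5y^{1/2}+3y^{-1/2})/8$ is convex for $0<y\le1$. So $fF''$ is concave, and it equals $0.004>0$ at $f=1$. Moving left from $0$, the function $F$ is therefore first convex and then concave. Since $F(0)=F'(0)=0$ and $F(-\frac35)>0$, we get $F\ge0$.

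\emph{Case $-1\le u\le-\frac35$.} Here $fF''=m(f)-0.064f$ is concave, and it exceeds $0.35$ at $f=\frac25$. Moving left, $F$ is again first convex and then concave. On the convex part it lies above its tangent at $-\frac35$, hence above $0.005-\frac25\cdot0.008>0$. On the concave part it is positive at both endpoints.
\end{proof}

\subsection{Entropy contraction for unital quantum channels}
We can now prove the lower bound in \eqref{eq:scheme}. The hypothesis concerns $\Psi^2$, while the conclusion concerns $\Psi$.

\begin{theorem}[Half-time inequality]\label{thm:half}
Let $\Psi$ be a symmetric Markov map with $\Psi E=E$ and $0.9E\le\Psi^2\le1.1E$. For $\rho\in\M_{++}$ and $\om=\frac45\rho+\frac15E\rho$,
\[
D(\rho\|\Psi\om)-D(\rho\|\om)\ge\tfrac12D(\rho\|E\rho).
\]
\end{theorem}
\begin{proof}
The map $S=10(\Psi^2-E)=10(\Psi-E)^2$ satisfies the hypotheses of Lemma \ref{lem:order}. Take $\si,x,\psi$ as in that lemma, and let $\eta=\Psi\om=\si+\frac45\Psi x$. Since $Ex_s=0$,
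\[
3\gamma_\si(\eta-\si)=\frac{48}{25}\int_0^\infty\tau(x_s\Psi^2x_s)\,ds=0.192\,\psi.
\]
Split $0.192\,\psi=0.176\,\psi+0.016\,\psi$. Apply Lemma \ref{lem:order} ii) to the first part and i) to the second. By Lemma \ref{lem:scalar},
\[
3\gamma_\si(\eta-\si)\le\int\big(0.176\,K(u)+0.032\,u_-^2\big)\,d\mu_x(u)\le\int G\,d\mu_x.
\]
The claim follows from Lemma \ref{lem:three}.
\end{proof}

\begin{cor}\label{cor:channel}
Let $\Phi$ be a trace preserving Markov map with $\Phi^*\Phi E=E$. If $k$ is even and $0.9E\le(\Phi^*\Phi)^k\le1.1E$, then \eqref{eq:channel} holds for all states $\rho$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:approx} we may take $\rho\in\M_{++}$. Put $\si=E\rho$. The entropy difference lemma \cite[Lemma 2.1]{GJLL} states that, for states $\rho,\om\in\M_{++}$,
\[
D(\rho\|\Phi^*\Phi\om)-D(\rho\|\om)\le H(\rho)-H(\Phi\rho).
\]
Iterate it $k/2$ times, and apply Theorem \ref{thm:half} to $\Psi=(\Phi^*\Phi)^{k/2}$. This gives
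\[
D(\rho\|\si)\le k\big(H(\rho)-H(\Phi\rho)\big).
\]
The map $\Phi$ is isometric on $L_2(\N)$, so $\N$ lies in its multiplicative domain. Hence $\ln\Phi\si=\Phi(\ln\si)$ and $\tau(\Phi(\rho)\ln\Phi\si)=\tau(\rho\ln\si)$. It follows that $H(\rho)-H(\Phi\rho)=D(\rho\|\si)-D(\Phi\rho\|\Phi\si)$, and we obtain \eqref{eq:channel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:channel}]
The map $\Phi^*\Phi$ fixes the multiplicative domain of $\Phi$, so $\Phi^*\Phi E=E$. Hence the order bounds at $k_{cb}$ persist for all $k\ge k_{cb}$. As they hold in the completely positive order, they pass to $\Phi\ten\id_\Q$ and $E\ten\id_\Q$. Now apply Corollary \ref{cor:channel}. Optimality is shown in Example \ref{ex:discrete}.
\end{proof}

\subsection{Entropy contraction from a norm bound}
The following is the tracial form of Theorem \ref{thm:diamond}.

\begin{prop}\label{prop:norm}
Let $\Psi$ be a symmetric Markov map with $\Psi E=E$, and let $\delta=\|\Psi-E:\M\to\M\|$. Then for all states $\rho$,
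\[
D(\Psi\rho\|E\rho)\le4\delta D(\rho\|E\rho).
\]
\end{prop}
\begin{proof}
By data processing and Lemma \ref{lem:approx}, we may assume $\delta\le1$ and $\rho\in\M_{++}$. Put $\si=E\rho$ and $x=\rho-\si$. Let $q(u)=u^2$ for $|u|\le1$, and $q(u)=2|u|-1$ otherwise. For self-adjoint $y$,
\begin{equation}\label{eq:huber}
\tau(q(y))=\min\big\{\|y'\|_2^2+2\|y''\|_1\ \big|\ y=y'+y''\big\},
\end{equation}
where $y',y''\in\M$ are self-adjoint. Indeed, let $p=\max(-1,\min(y,1))$. Then $\tau(q(y))=2\tau(yp)-\tau(p^2)\le\|y'\|_2^2+2\|y''\|_1$, with equality for $y'=p$.

By symmetry and interpolation, $\Psi-E$ has norm at most $\delta$ on $L_1$ and on $L_2$. Since $Ex_s=0$, \eqref{eq:huber} gives $\tau(q(\Psi x_s))\le\delta\,\tau(q(x_s))$. Hence $Q(\Psi x)\le\delta Q(x)$, where
\[
Q(y)=\int_0^\infty\tau(q(y_s))\,ds=\int\frac{2N_y(u)}{\max(1,|u|)}\,du.
\]
It remains to check that, for $\eta\in\M_{++}$ with $\tau(\eta)=\tau(\si)$,
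\[
D(\eta\|\si)\le Q(\eta-\si)\le4D(\eta\|\si).
\]
We compare with \eqref{eq:frenkel}. The upper bound holds pointwise in $u$, and so does the lower bound for $u>0$. For the part $u<0$ of the lower bound, use \eqref{eq:mu} and $(1+u)\ln(1+u)-u\le u^2$.
\end{proof}

\section{Complete Modified Log-Sobolev Inequality for Symmetric Semigroups}\label{sec:semigroup}

\subsection{A sharp entropy difference lemma}
Let $T_t=e^{-tL}$ be a symmetric QMS, and view $L$ as a positive self-adjoint operator on $L_2(\M)$. The continuous time limit of \cite[Lemma 2.1]{GJLL} gives the next estimate with $t/2$ in place of $t/4$. To gain the factor $2$, we use the description of entropy production by a derivation and a logarithmic mean, familiar from \cite{CM,Wirth}.

\begin{lemma}\label{lem:difference}
Let $\rho,\om\in\M_{++}$ have equal trace, with $\rho\in\dom(L)$. Then for $t\ge0$,
\[
D(\rho\|T_t\om)-D(\rho\|\om)\le\frac t4\,I(\rho).
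\]
\end{lemma}
\begin{proof}
Suppose first that $L=(\id-\Phi)/h$, where $h>0$ and $\Phi$ is a symmetric Markov map. Let $\mathcal K$ be the Hilbert space obtained from $\M\ten\M$ and the positive form
\[
\langle a\ten b,a'\ten b'\rangle=\tau\big(b^*\Phi(a^*a')b'\big).
\]
It carries a left action $\ell$ of $\M$ on the first factor and a commuting right action $r$ on the second. Put $\partial a=(2h)^{-1/2}(\ell(a)-r(a))(1\ten1)$. By symmetry of $\Phi$,
\[
\langle\partial a,\partial b\rangle=\tau(a^*Lb).
\]
For $a\in\M_{++}$ let $\Lambda_a=\int_0^1\ell(a)^\theta r(a)^{1-\theta}\,d\theta$. Joint functional calculus gives $\partial\ln a=\Lambda_a^{-1}\partial a$. The operator $\Lambda_a$ is a Kubo--Ando mean of $\ell(a)$ and $r(a)$, and such means are homogeneous and superadditive \cite{KA}. Hence
\[
\Lambda_{\om+\delta\rho}\ge\Lambda_\om+\delta\Lambda_\rho\qquad(\delta>0).
\]
Put $\zeta=\partial\om+\frac\delta2\partial\rho$. Then
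\begin{align*}
\tau\big(\ln(\om+\delta\rho)L\om\big)
&=\operatorname{Re}\big\langle\zeta+\tfrac\delta2\partial\rho,\ \Lambda_{\om+\delta\rho}^{-1}(\zeta-\tfrac\delta2\partial\rho)\big\rangle\\
&\le\big\langle\zeta,(\Lambda_\om+\delta\Lambda_\rho)^{-1}\zeta\big\rangle\\
&\le\langle\partial\om,\Lambda_\om^{-1}\partial\om\rangle+\tfrac\delta4\langle\partial\rho,\Lambda_\rho^{-1}\partial\rho\rangle\\
&=\tau\big(\ln(\om)L\om\big)+\tfrac\delta4I(\rho).
\end{align*}
The second inequality follows from $\langle\zeta,A^{-1}\zeta\rangle=\sup_\xi\big(2\operatorname{Re}\langle\zeta,\xi\rangle-\langle\xi,A\xi\rangle\big)$. Differentiating at $\delta=0$ gives
\[
\gamma_\om(\rho,L\om)\le\tfrac14I(\rho)\qquad\text{for all }\om\in\M_{++}.
\]
Since $\frac d{dt}D(\rho\|T_t\om)=\gamma_{T_t\om}(\rho,LT_t\om)$, the claim follows by integration.

In general, apply this case to $L_h=(\id-T_h)/h$ and let $h\to0$. By the spectral theorem, $L_h\rho\to L\rho$ and $e^{-tL_h}\om\to T_t\om$ in $L_2$. The spectra of the elements $e^{-tL_h}\om$ lie in a fixed compact subset of $(0,\infty)$, so their logarithms also converge in $L_2$.
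\end{proof}

\subsection{Entropy decay and CB return time}

\begin{theorem}\label{thm:tracial}
Let $T_t$ be a symmetric QMS with $T_tE=E$ for all $t$. Suppose that $0.9E\le T_{t_0}\le1.1E$ for some $t_0>0$. Then for all states $\rho$ and all $t\ge0$,
\[
D(T_t\rho\|E\rho)\le e^{-4t/t_0}D(\rho\|E\rho).
\]
\end{theorem}
\begin{proof}
For $\rho\in\M_{++}\cap\dom(L)$, apply Theorem \ref{thm:half} with $\Psi=T_{t_0/2}$ and Lemma \ref{lem:difference} at time $t_0/2$. This gives
\begin{equation}\label{eq:MLSI}
D(\rho\|E\rho)\le\frac{t_0}4I(\rho).
\end{equation}
Now let $\rho\in\M_{++}$ and $\rho_t=T_t\rho$. For $t>0$ we have $\rho_t\in\M_{++}\cap\dom(L)$. Convexity of $H$ gives
\[
\tau\big((\rho_{t'}-\rho_t)\ln\rho_t\big)\le H(\rho_{t'})-H(\rho_t)\le\tau\big((\rho_{t'}-\rho_t)\ln\rho_{t'}\big).
\]
So $t\mapsto D(\rho_t\|E\rho)$ is continuous on $[0,\infty)$, and its derivative is $-I(\rho_t)$ for $t>0$. The claim for $\rho$ follows from \eqref{eq:MLSI} and Gr\"onwall's lemma. Lemma \ref{lem:approx} extends it to all states.
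\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t_0>t_{cb}(0.1)$, the semigroup $T_t\ten\id_\Q$ and the expectation $E\ten\id_\Q$ satisfy the hypotheses of Theorem \ref{thm:tracial}. Thus $2\al_c\ge4/t_0$. Optimality is shown in Example \ref{ex:birth}.
\end{proof}

Theorem \ref{thm:main} gives $\al_c\ge2/t_{cb}(\eps)$ for all $\eps\le0.1$. For lower precision we have the following bound.

\begin{cor}\label{cor:eps}
For a symmetric QMS and $0.1\le\eps<1$,
\[
\al_c\ge\frac2{\ln10}\cdot\frac{\ln(1/\eps)}{t_{cb}(\eps)}.
\]
\end{cor}
\begin{proof}
We suppress $\ten\id_\Q$ from the notation. Let $t>t_{cb}(\eps)$ and $\theta=\ln10/\ln(1/\eps)\ge1$. As in \eqref{eq:S}, the positive semidefinite operator $T_t-E$ has norm at most $\eps$ on $L_2$. So $S=T_{\theta t}-E=(T_t-E)^\theta$ satisfies, for $p\ge0$,
\[
\tau(pSp)\le\eps^{\theta-1}\tau\big(p(T_t-E)p\big)\le0.1\|Ep\|_2^2.
\]
Given $p,q\in\M_{++}$, let $c\in\N_{++}$ be the square root of the geometric mean of $(Ep)^{-1}$ and $Eq$. Then $cE(p)c=c^{-1}E(q)c^{-1}$. By Cauchy--Schwarz,
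\[
|\tau(pSq)|=\big|\tau\big(cpc\,S(c^{-1}qc^{-1})\big)\big|\le0.1\|cE(p)c\|_2^2=0.1\,\tau(pEq).
\]
Hence $0.9E\le T_{\theta t}\le1.1E$, and Theorem \ref{thm:tracial} applies with $t_0=\theta t$.
\end{proof}

\section{Entropy Decay for GNS-Symmetric Semigroups}\label{sec:GNS}

\subsection{Haagerup's reduction}
In this section $D$ is Araki's relative entropy. We use the reduction theorem of \cite{HJX} in the form established in \cite[Theorem 4.3, Lemmas 4.4 and 4.5, and the proof of Lemma 4.6]{GJLL}.

\begin{theorem}[\cite{HJX,GJLL}]\label{thm:haagerup}
Let $\phi$ be a normal faithful state on $\M$. There are subalgebras $\M_n\subset\M\overline\ten B(\ell_2)$ with normal faithful tracial states $\tau_n$, and maps $\rho\mapsto\rho_n$ from normal states of $\M$ to normal states of $\M_n$, with the following properties.
\begin{enumerate}
\item[i)] $D(\rho_n\|\si_n)\to D(\rho\|\si)$ for all normal states $\rho,\si$.
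\item[ii)] If $\Phi$ is a GNS-$\phi$-symmetric Markov map, then $\Phi\ten\id$ restricts to a $\tau_n$-symmetric Markov map $\Phi_n$ on $\M_n$, and $(\Phi_*\rho)_n=\Phi_n(\rho_n)$.
\end{enumerate}
\end{theorem}

\subsection{Entropy decay}

\begin{proof}[Proof of Theorems \ref{thm:GNS} and \ref{thm:diamond}]
Let $\phi'$ be a normal faithful state on $\Q$. Then $T_t\ten\id_\Q$ is GNS-symmetric for $\phi\ten\phi'$. It has the same return time, and the same completely bounded distance to equilibrium. So it suffices to treat $\Q=\mathbb C$.

The expectation $E$ is GNS-$\phi$-symmetric. By Theorem \ref{thm:haagerup} ii), $E_n$ is a $\tau_n$-preserving conditional expectation, and $T_{t,n}$ is a symmetric QMS with $T_{t,n}E_n=E_n$. These maps are restrictions of $E\ten\id$ and $T_t\ten\id$. Hence, for $t_0>t_{cb}$ and $t\ge0$,
\[
0.9E_n\le T_{t_0,n}\le1.1E_n,\qquad\|T_{t,n}-E_n\|\le\|T_t-E\|_{cb}.
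\]
Theorem \ref{thm:tracial} and Proposition \ref{prop:norm} now give
\[
D\big((T_{t*}\rho)_n\|(E_*\rho)_n\big)\le\min\big\{e^{-4t/t_0},\ 4\|T_t-E\|_{cb}\big\}\,D\big(\rho_n\|(E_*\rho)_n\big).
\]
Let $n\to\infty$ and then $t_0\downarrow t_{cb}$. The last assertion of Theorem \ref{thm:diamond} holds because $\|T_t-E\|_{cb}$ is nonincreasing and submultiplicative in $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:index}]
By \cite[Proposition 4.12]{GJLL}, a GNS-symmetric QMS satisfies $t_{cb}(0.1)\le\lambda^{-1}\ln(10\,C_{cb}(E))$. Combine this with Theorem \ref{thm:GNS}. Optimality is shown in Example \ref{ex:birth}.
\end{proof}

\section{Examples}\label{sec:examples}

All our examples are ergodic finite Markov chains, reversible for a probability measure $\pi$. For such a chain, $(1-\eps)E\le_{cp}P\le_{cp}(1+\eps)E$ means that $|P(i,j)/\pi_j-1|\le\eps$ for all $i,j$. Moreover, $C_{cb}(E)=1/\min_j\pi_j$.

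\subsection{Birth-death processes}

\begin{exam}[Continuous time]\label{ex:birth}
Fix $\beta,\delta>0$ and $0<\eps<1$. Let a chain on $\{0,\dots,n\}$ step down at rate $e^{\beta/2}$ and up at rate $e^{-\beta/2}$. Then $\pi_j\propto e^{-\beta j}$. The nonzero eigenvalues of $L$ are $2\cosh\frac\beta2-2\cos\frac{l\pi}{n+1}$ for $1\le l\le n$, so $\lambda\ge\beta^2/4$. Since $|T_t(i,j)/\pi_j-1|\le e^{-\lambda t}/\pi_n$, both $t_{cb}(\eps)$ and $\lambda^{-1}\ln(10\,C_{cb}(E))$ are at most $4n/\beta+O(1)$ as $n\to\infty$.

Take the probability measure $\rho_j\propto e^{\delta j}$. Then $D(\rho\|\pi)=\beta n+O(1)$, while
\[
I(\rho)=\sum_{j=1}^n e^{\beta/2}\rho_j(1-e^{-\beta-\delta})(\beta+\delta)\le e^{\beta/2}(\beta+\delta)^2.
\]
As $2\al_1\le I(\rho)/D(\rho\|\pi)$, we obtain
\[
\limsup_{n\to\infty}\al_1t_{cb}(\eps)\le2e^{\beta/2}\Big(1+\frac\delta\beta\Big)^2.
\]
The same bound holds for $\al_1\lambda^{-1}\ln(10\,C_{cb}(E))$. With $\delta=\beta^2$ and $\beta\to0$, the right side tends to $2$. This proves optimality in Theorem \ref{thm:main} and Corollary \ref{cor:index}.
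\end{exam}

\begin{exam}[Discrete time]\label{ex:discrete}
Fix $k\ge2$ and $0<\theta<1$, and let $\delta\to0$. On $\{0,\dots,k\}$, let $\Phi$ step up from $j$ with probability $p_j$, where
\[
p_0=\delta^\theta,\qquad p_1=\dots=p_{k-1}=\delta,\qquad p_k=0.
\]
Otherwise the chain steps down, or stays put if $j=0$. It is reversible, so $\Phi^*=\Phi$. We have $\pi_0\to1$ and $\pi_j\sim\delta^{j-1+\theta}$ for $j\ge1$.

Consider the closed paths of length $2k$ from $j$. A path that avoids $0$ has $k$ upward steps, so its probability is at most $\delta^k=o(\pi_j)$. A path that visits $0$ contains the upward steps $0\to1,\dots,j-1\to j$. Exactly one such path has no other upward step. Hence $\Phi^{2k}(j,j)/\pi_j\to1$ for each $j$. The kernel $\Phi^{2k}(i,j)/\pi_j-1$ is positive semidefinite, so all its entries tend to $0$. Thus for small $\delta$ the multiplicative domain is trivial and $k_{cb}\le k$.

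The chain sends the point mass at $k$ to the point mass at $k-1$. The ratio of their relative entropies is
\[
\frac{\ln\pi_{k-1}}{\ln\pi_k}\longrightarrow1-\frac1{k-1+\theta}.
\]
Letting $\theta\to1$ proves optimality in Theorem \ref{thm:channel}.
\end{exam}

\subsection{A three-point chain}
The following example is of the type used by M\"unch \cite{Munch} to disprove the Peres--Tetali conjecture.

\begin{exam}\label{ex:three}
On $\{0,1,2\}$, let the jumps $2\to1$, $1\to2$ and $1\to0$ have rate $1$, and let $0\to1$ have rate $e^{-M}$, where $M\ge3$. Then $\pi\propto(1,e^{-M},e^{-M})$. From any starting point, the chain is at $0$ at time $1$ with a probability bounded below uniformly in $M$. So $t_\diamond=O(1)$.

For $\rho=(\frac1M,\frac1M,1-\frac2M)$ we have $I(\rho)\le\ln M+1$ and $D(\rho\|\pi)\ge M-1-\ln3$. Hence $\al_1t_\diamond\to0$ as $M\to\infty$. So Theorem \ref{thm:main} fails with $t_\diamond$ in place of $t_{cb}$, whatever the constant.
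\end{exam}

\section{Final Discussion}\label{sec:final}

\noindent{\bf 1. Dependence on the precision.} Let $c(\eps)$ be the largest constant such that $\al_c\ge c(\eps)/t_{cb}(\eps)$ for all symmetric QMS. We have shown that $c(\eps)=2$ for $\eps\le0.1$. On two points with the uniform measure, $L=\id-E$ has $t_{cb}(\eps)=\ln(1/\eps)$ and $\al_c\le1$. Together with Corollary \ref{cor:eps} and Example \ref{ex:birth}, this gives
\[
0.868\ln(1/\eps)\le c(\eps)\le\min\{2,\ln(1/\eps)\}\qquad(0.1<\eps<1).
\]
In particular, the constant $2$ fails for $\eps>e^{-2}$. Our argument does not close the remaining gap.

\begin{prob}
Is $c(\eps)=\min\{2,\ln(1/\eps)\}$ for all $0<\eps<1$?
\end{prob}

\noindent{\bf 2. GNS and KMS symmetry.} In Theorem \ref{thm:GNS}, GNS symmetry cannot be weakened to KMS symmetry. Liu, Wan and Wu \cite{LWW1} constructed a primitive KMS-symmetric semigroup on a matrix algebra with $\al_c=0$, and such a semigroup has finite $t_{cb}$.

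\medskip
\noindent{\bf 3. Two constants left undetermined.} When $k_{cb}$ is odd, Theorem \ref{thm:channel} gives the coefficient $1-1/(k_{cb}+1)$, while Example \ref{ex:discrete} only excludes coefficients below $1-1/k_{cb}$. We also do not claim that the factor $4$ in Theorem \ref{thm:diamond} is optimal.

\begin{prob}
What is the best constant in Theorem \ref{thm:diamond}?
\end{prob}

\end{document}
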